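# The Price of Cropping: An Area Law for Structured Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image shows a small window of a larger scene. Even if the scene is a Markov random field with small cliques, the window need not be, because integrating out the rest can join its whole border into one clique. We determine the cost of this for density estimation. Consider an $m\times m$ window, with $d=m^2$ pixels, of an arbitrarily large grid field with Lipschitz potentials and largest clique size $r$. Once the Lipschitz bound exceeds an absolute constant, the minimax sample size for $L^1$ error $\varepsilon$ is
$$\Theta\big(d^{1+r/2}\varepsilon^{-(2+r)}\big)+e^{\Theta(m)}.$$
So the rate $n^{-1/(2+r)}$ survives cropping, without logarithms and with a polynomial constant, but only after a burn-in exponential in the perimeter. The same law holds in every lattice dimension, and the upper bound holds on every graph of bounded degree.

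## 1 Introduction

Markov random fields (MRFs) offer one explanation of why high-dimensional densities can be learned. Vandermeulen, Tai and Aragam (2024b) showed that a positive Lipschitz density whose Markov graph has largest clique size $r$ can be estimated in $L^1$ at rate $\widetilde O(n^{-1/(2+r)})$. They model images by powers of the grid graph, where $r$ is constant. They also remark that cropping preserves the clique size, and with it the rate.

However, deleting pixels from a graph is different from integrating them out of a density. Pixels on opposite sides of a crop interact through the part that was cut away. The Markov graph of an $m\times m$ crop can therefore contain a clique of size $4m-4$, for which the clique rate is very slow. Since every photograph omits most of its scene, we ask: *how many samples are needed to learn a crop of an MRF, when the unseen part is unknown and arbitrarily large?*

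The answer is a sum of two terms. The first is the cost of learning an uncropped field on the window, so the remark is right about the rate even though the cliques grow. The second is exponential in the size of the border and does not depend on the accuracy. For sequences this term is constant. For images at fixed accuracy, it raises the sample size from polynomial in $d$ to $e^{\Theta(\sqrt d)}$, for every estimator.

## 2 Background and Related Work

### 2.1 Density Estimation under Markov Assumptions

Besides the clique rate above, Vandermeulen et al. (2024a) proved a bound of the form $\widetilde O(d^{1+r/2}\varepsilon^{-(2+r)})$ without positivity. There $r$ is the *resilience* of the graph, which is at least its clique size. Neural estimators for factorizable densities are analyzed by Bos and Schmidt-Hieber (2024), Kwon et al. (2025) and Fan et al. (2025). For a crop, bounds based on its own Markov graph have an exponent that grows with the border.

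Our upper bounds use minimum distance estimation (Devroye and Lugosi, 2001), which Devroye et al. (2020) applied to Gaussian and Ising models.

### 2.2 Hidden Variables

Hidden vertices are known to make MRFs computationally hard (Bogdanov et al., 2008). Closest to our question, Moitra et al. (2021) show that Ising models with hidden vertices can be learned from a number of samples polynomial in the total number of vertices, hidden ones included. We ask what holds uniformly in that number. De las Cuevas and Cubitt (2016) show that planar spin models can emulate arbitrary ones, but with couplings that are not uniformly bounded.

Vandermeulen and Ledent (2021) obtain the rate $\widetilde O(n^{-1/3})$ for mixtures of Lipschitz product densities, with a bound that grows with the number of components. Such products have mixed smoothness (see Ding et al., 2020). We exploit this through the sparse grids of Smolyak (1963) and Maurey's sampling argument (Pisier, 1981).

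### 2.3 Reliable Computation

Our lower bound makes the unseen scene carry out a computation. It is classical that the history of a noisy local computation is a Gibbs measure (Lebowitz et al., 1990; see also Crosson et al., 2010). Reliable storage and computation on a noisy line are due to Tsirelson (1978) and Gács (1986), and Gács (2001) achieves constant information density. Yamasaki and Koashi (2024) and Gidney and Bergamaschi (2025) obtain constant overhead for quantum circuits by concatenating codes whose rates tend to one.

Appendix D follows these ideas and the level reduction argument of Aliferis et al. (2006). Constant overhead itself is not new. We give a full proof because we need a version with unencoded input and output and no noiseless controller.

## 3 Cropping the Path and Grid Models

Let $G$ be a possibly infinite graph with maximum degree at most $\Delta$ and largest clique size $r$. An *$L$-field* on a finite vertex set $\Lambda$ is a density on $[0,1]^\Lambda$ of the form
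$$p_\Lambda(x)\propto\exp\sum_{S\subseteq\Lambda}f_S(x_S),$$
where $S$ ranges over nonempty cliques and each $f_S$ is $L$-Lipschitz for the supremum norm. Every positive Lipschitz Markov density is an $L$-field for some $L$ (Vandermeulen et al., 2024b, Proposition A.1). Fixing $L>0$ lets us compare scenes of different sizes.

Fix a *window* $W$ of $d$ vertices, and let $b$ be the number of its vertices that have a neighbor outside $W$. A *crop* is the marginal on $W$ of an $L$-field on any finite $\Lambda\supseteq W$. The estimator knows $G$, $W$ and $L$, but not $\Lambda$ or the potentials. Let $n^*(\varepsilon)$ be the least number of i.i.d. samples from which some estimator achieves $\|\hat p-p\|_1\le\varepsilon$ with probability at least $2/3$, for every crop $p$.

Our main example is $G_{D,t}$, the $t$-th power of the grid graph on $\mathbb Z^D$, with or without diagonals. Two vertices are adjacent when their $\ell^\infty$ distance, respectively their $\ell^1$ distance, is at most $t$.

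To see that cropping creates large cliques, take the nearest-neighbor planar grid and $W=[m]^2$. Put the potential $x_ux_v$ on the edges of a path through the whole ring of pixels around $W$, and on the edges from this ring to $W$. For distinct border pixels $u,v$,
$$\partial_u\partial_v\log p(x)=\operatorname{Cov}(Y_u,Y_v\mid x),$$
where $Y_u$ is the sum of the ring neighbors of $u$. Given $x$, the ring is a Markov chain with strictly increasing likelihood ratios, so this covariance is positive. Hence all $4m-4$ border pixels are pairwise adjacent in every Markov graph of $p$.

## 4 Density Estimation for Cropped MRFs

### 4.1 The structure of a crop

Call a clique *crossing* if it meets both $W$ and its complement. Every crop can be written as $p=e^{\Phi}g$, where
$$\Phi(x)=\text{const}+\sum_{S\subseteq W}f_S(x_S),\qquad g(x)=\int\prod_{S\text{ crossing}}e^{f_S(x_{S\cap W},\,y_{S\setminus W})}\,\nu(dy).\tag{1}$$
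Here $\nu$ is the probability measure defined by the potentials that lie outside $W$, and $f_S=0$ if $S\not\subseteq\Lambda$.

The function $g$ need not factorize. However, it is a mixture of products whose factors each involve at most $r-1$ observed variables. The gap between $r-1$ and $r$ is what makes the cost of the border additive.

### 4.2 Main result

**Theorem 4.1.** *There is an absolute constant $L_0$ with the following property. Let $G=G_{D,t}$ and $L\ge L_0$. There are $c,C,\varepsilon_0>0$, depending only on $D,t,L$, such that for $W=[m]^D$ with $m>t$, and all $\varepsilon\le\varepsilon_0$,*
$$c\left(\frac{d^{1+r/2}}{\varepsilon^{2+r}}+e^{cm^{D-1}}\right)\le n^*(\varepsilon)\le C\left(\frac{d^{1+r/2}}{\varepsilon^{2+r}}+e^{Cm^{D-1}}\right).$$

The first term is already necessary when $\Lambda=W$. The fields that force the second term use only nearest-neighbor interactions. The upper bound is a special case of a general one.

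**Theorem 4.2.** *For every graph of maximum degree at most $\Delta$, every window, every $L>0$ and every $\varepsilon\in(0,1]$,*
$$n^*(\varepsilon)\le C\left(d^{1+r/2}\varepsilon^{-(2+r)}+e^{Cb}\right),$$
*where $C$ depends only on $\Delta$ and $L$.*

All proofs are in the appendices.

### 4.3 Consequences of Main Results

**Images and video.** At any small fixed accuracy, a square crop needs $e^{\Theta(d^{1/2})}$ samples and a cubical crop of a video needs $e^{\Theta(d^{2/3})}$. The cost builds up polynomially with the size of the scene and then saturates.

**Corollary 4.3.** *In Theorem 4.1, let $D\ge2$, fix $\varepsilon\le\varepsilon_0$, and allow only scenes $\Lambda\subseteq[-N,m+N]^D$, where $N\ge m$. Then the sample complexity lies between $ce^{c\mu}$ and $Ce^{C\mu}$, where $\mu=\min\{m^{D-1},\log N\}$ and the constants do not depend on $m$ or $N$.*

**Sequences.** An interval has $b\le2t$ and $r=t+1$. An excerpt of a long recording therefore has the same sample complexity, up to constants, as a complete recording of the same length.

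### 4.4 Arbitrary Windows and a Tractable Estimator

For a fixed window, the exponent is set by the cliques that are visible in it.

**Theorem 4.4.** *Fix $G$, $W$ and $L$, and let $s$ be the size of the largest clique contained in $W$. The following hold for crops and for arbitrary mixtures of crops, with constants depending on $G,W,L$.*

1. *The sample complexity is $\Theta(\varepsilon^{-(2+s)})$ as $\varepsilon\to0$.*
2. *The minimizer of $\|f\|_2^2-\frac2n\sum_{i=1}^n f(X_i)$ over an explicit linear space of step functions has expected $L^2$ error $\widetilde O(n^{-1/(2+s)})$.*

For example, keeping every $(t+1)$-th pixel in each direction gives $s=1$, and so the rate $n^{-1/3}$. For an edgeless graph, part 1 gives this rate for mixtures of product densities, with no logarithm and no dependence on the number of components. Part 2 uses the same loss as the neural estimator of Vandermeulen et al. (2024b), but its minimizer is just a list of empirical Haar coefficients.

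## 5 Conclusion

Cropping can destroy the Markov structure of an image while preserving its rate of estimation. Its worst-case cost is an additive burn-in, exponential in the size of the border.

The constants in the two exponents of Theorem 4.1 do not match, and the estimator of Theorem 4.2 is not computationally efficient. The exponential lower bound uses strong, though bounded, potentials that vary from site to site. We leave the translation-invariant case open.

## References

- P. Aliferis, D. Gottesman and J. Preskill (2006). Quantum accuracy threshold for concatenated distance-3 codes. *Quantum Inf. Comput.*
- A. Bogdanov, E. Mossel and S. Vadhan (2008). The complexity of distinguishing Markov random fields. *RANDOM*.
- T. Bos and J. Schmidt-Hieber (2024). A supervised deep learning method for nonparametric density estimation. arXiv:2306.10471.
- E. Crosson, D. Bacon and K. Brown (2010). Making classical ground state spin computing fault-tolerant. arXiv:1006.4388.
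- G. De las Cuevas and T. Cubitt (2016). Simple universal models capture all classical spin physics. *Science*.
- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- L. Devroye, A. Mehrabian and T. Reddad (2020). The minimax learning rates of normal and Ising undirected graphical models. arXiv:1806.06887.
- L. Ding, L. Zou, W. Wang, S. Shahrampour and R. Tuo (2020). High-dimensional non-parametric density estimation in mixed smooth Sobolev spaces. arXiv:2006.03696.
- J. Fan, Y. Gu and X. Li (2025). Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. Preprint.
- P. Gács (1986). Reliable computation with cellular automata. *J. Comput. Syst. Sci.*
- P. Gács (2001). Reliable cellular automata with self-organization. *J. Stat. Phys.*
- C. Gidney and T. Bergamaschi (2025). A constant rate quantum computer on a line. arXiv:2502.16132.
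- H. K. Kwon, D. Kim, I. Ohn and M. Chae (2025). Nonparametric estimation of a factorizable density using diffusion models. Preprint.
- J. Lebowitz, C. Maes and E. Speer (1990). Statistical mechanics of probabilistic cellular automata. *J. Stat. Phys.*
- A. Moitra, E. Mossel and C. Sandon (2021). Learning to sample from censored Markov random fields. arXiv:2101.06178.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- S. Smolyak (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*.
- B. Tsirelson (1978). Reliable storage of information in a system of unreliable components with local interactions. *Lecture Notes in Math.* 653.
- R. Vandermeulen and A. Ledent (2021). Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*.
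- R. Vandermeulen, W. M. Tai and B. Aragam (2024a). Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685.
- R. Vandermeulen, W. M. Tai and B. Aragam (2024b). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.
- H. Yamasaki and M. Koashi (2024). Time-efficient constant-space-overhead fault-tolerant quantum computation. *Nature Physics*.

## A Notation and Preliminaries

Subtracting constants, we assume $|f_S|\le L$. A vertex lies in at most $2^\Delta$ cliques. Hence $\Phi$, $\log g$ and $\log p$ in (1) are each $\kappa$-Lipschitz in every single coordinate, where $\kappa=2^\Delta L$. In particular, $p\le e^{\kappa d}$.

We use three standard facts.

**(F1) Minimum distance estimation** (Devroye and Lugosi, 2001, Chapters 2–4 and 6). Let $\mathcal Q$ be a class of densities. Suppose the sets $\{q>q'\}$, for $q,q'\in\mathcal Q$, lie in a union of $M$ classes of VC dimension at most $v$. Then there is an estimator that, for every density $p$, satisfies with probability at least $2/3$
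$$\|\hat p-p\|_1\le3\inf_{q\in\mathcal Q}\|q-p\|_1+C\sqrt{(1+v+\log M)/n}.$$
The term $\log M$ comes from the bounded differences inequality and a union bound.

**(F2) Fano's inequality.** Suppose $M\ge8$ crops are at pairwise $L^1$ distance more than $2\varepsilon$, and each satisfies $\int p\log p\le H$. Then $n^*(\varepsilon)\ge(\log M)/(3H)$.

**(F3) Bounded differences.** Let $u$ be a mean-zero function of $d$ independent variables, each of which can change $u$ by at most $a$. Then $\mathbb Ee^{\lambda u}\le e^{\lambda^2da^2/8}$.

### A.1 Mixtures of Products

Fix $A\ge2$ and sets $S_1,\dots,S_k\subseteq W$ of size at most $s$. Let $\mathcal M$ be the class of functions
$$g(x)=\int\prod_{i=1}^k\psi_{i,y}(x_{S_i})\,\nu(dy),$$
where $\nu$ is any probability measure and each $\psi_{i,y}$ is $A$-Lipschitz with values in $[A^{-1},A]$.

Let $\Pi_j\psi$ be constant on each dyadic cube of side $2^{-j}$, and equal there to the value of $\psi$ at the center. Put $\delta_0=\Pi_0$ and $\delta_j=\Pi_j-\Pi_{j-1}$, so that $\|\delta_j\psi_{i,y}\|_\infty\le A2^{-j}$. For $\mathbf j\in\mathbb Z_{\ge0}^k$ write $|\mathbf j|=\sum_ij_i$. Expanding the product gives
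$$g=\sum_{\mathbf j}g_{\mathbf j},\qquad g_{\mathbf j}=\int\prod_i\delta_{j_i}\psi_{i,y}\,\nu(dy),\qquad\|g_{\mathbf j}\|_\infty\le A^k2^{-|\mathbf j|}.\tag{2}$$

Let $U_{\mathbf j}$ be the space of functions that depend only on which dyadic cube of level $j_i$ contains $x_{S_i}$, for each $i$. Then $g_{\mathbf j}\in U_{\mathbf j}$ and $\dim U_{\mathbf j}\le2^{s|\mathbf j|}$. Put $U^J=\sum_{|\mathbf j|\le J}U_{\mathbf j}$.

**Lemma A.1.** *Let $\theta\in(0,1)$ and $Z=(1-2^{-\theta})^{-k}$. Then $\dim U^J\le Z2^{(s+\theta)J}$, and every $g\in\mathcal M$ is within $A^kZ2^{-(1-\theta)J}$ of $U^J$ in the supremum norm.*

*Proof.* We have $\sum_{\mathbf j}2^{-\theta|\mathbf j|}=Z$. For the dimension, sum $2^{s|\mathbf j|}\le2^{(s+\theta)J}2^{-\theta|\mathbf j|}$ over $|\mathbf j|\le J$. For the error, use (2) and sum $2^{-|\mathbf j|}\le2^{-(1-\theta)J}2^{-\theta|\mathbf j|}$ over $|\mathbf j|>J$. ∎

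## B Proof of Theorem 4.2

We approximate the two factors of (1) separately.

**Lemma B.1.** *For $\gamma\in(0,1]$ there is a set $\mathcal N\subseteq\mathcal M$ with $\log|\mathcal N|\le e^{C(k+1)}\gamma^{-(s+1/2)}$ such that every $g\in\mathcal M$ has some $\tilde g\in\mathcal N$ with $|g-\tilde g|\le\gamma g$. Here $C$ depends only on $A$ and $s$.*

*Proof.* Choose $\theta$ with $(s+\theta)/(1-\theta)=s+1/4$, and let $\rho=\gamma A^{-k}/4$. Take the least $J$ for which the error in Lemma A.1 is at most $\rho$. Then
$$\dim U^J\le Z\,(8A^{2k}Z/\gamma)^{s+1/4}.$$
The approximants lie in the supremum-norm ball of radius $2A^k$ in $U^J$. This ball is covered by $(1+4A^k/\rho)^{\dim U^J}$ balls of radius $\rho$. So $\mathcal M$ is a union of that many sets of diameter at most $4\rho$. Pick one element from each nonempty set, and note that $4\rho\le\gamma g$ because $g\ge A^{-k}$. ∎

**Lemma B.2.** *Let $p=e^\Phi g$ be a crop. Partition $[0,1]^W$ into cubes of side $h$, and let $\bar\Phi$ be the average of $\Phi$ on each cube. If $\sigma=\kappa h\sqrt d\le1$, then $\|p-e^{\bar\Phi}g\|_1\le2\sigma$.*

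*Proof.* Fix a cube and let $\mathbb E$ denote the uniform average on it. Put $u=\Phi-\mathbb E\Phi$ and $w=\log g-\mathbb E\log g$. On this cube, $p=ae^{u+w}$ and $e^{\bar\Phi}g=ae^w$ for a constant $a>0$.

Jensen's inequality gives $\mathbb Ee^u\ge1$ and $\mathbb Ee^{u+w}\ge1$. By Cauchy–Schwarz and (F3),
$$\mathbb E\,|e^u-1|e^w\le(\mathbb Ee^{2u}-1)^{1/2}(\mathbb Ee^{2w})^{1/2}\le(e^{\sigma^2/2}-1)^{1/2}e^{\sigma^2/4}\le2\sigma\,\mathbb Ee^{u+w}.$$
So the error on each cube is at most $2\sigma$ times its mass under $p$. Sum over the cubes. ∎

*Proof of Theorem 4.2.* The function $g$ in (1) belongs to $\mathcal M$ with $s=r-1$, $k\le2^\Delta b$ and $A=2(1+L)e^L$. The sets $S_i$ are the intersections of the crossing cliques with $W$, so they do not depend on $\Lambda$.

Let $\gamma=\varepsilon/60$ and $h=1/\lceil\kappa\sqrt d/\gamma\rceil$, and take $\mathcal N$ from Lemma B.1. Let $\mathcal H$ be the span of the histograms of mesh $h$ in the variables $x_S$, over all cliques $S\subseteq W$. Then $\bar\Phi\in\mathcal H$ and $\dim\mathcal H\le2^\Delta dh^{-r}$. Let $\mathcal Q$ consist of all densities of the form $e^H\tilde g$ with $H\in\mathcal H$ and $\tilde g\in\mathcal N$.

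By the two lemmas, some $\tilde g\in\mathcal N$ satisfies
$$\|p-e^{\bar\Phi}\tilde g\|_1\le2\gamma+\gamma(1+2\gamma)\le5\gamma.$$
Normalizing at most doubles this error, so $p$ is within $10\gamma$ of $\mathcal Q$.

For fixed $\tilde g,\tilde g'$, the comparison sets in (F1) have the form $\{H>\log(\tilde g'/\tilde g)\}$ with $H\in\mathcal H$. These are positivity sets of an affine space of functions, so their VC dimension is at most $\dim\mathcal H$. Applying (F1) with $M=|\mathcal N|^2$ gives
$$n^*(\varepsilon)\le C\left(d^{1+r/2}\varepsilon^{-(2+r)}+e^{Cb}\varepsilon^{-(3/2+r)}\right).$$
If $e^{Cb}\le\varepsilon^{-1/2}$, the last term is at most $\varepsilon^{-(2+r)}$. Otherwise it is at most $e^{(2r+4)Cb}$. Since $r\le\Delta+1$, the theorem follows. ∎

## C Proof of Theorem 4.4

Constants in this section may depend on $A$, $k$ and $s\ge1$.

**Lemma C.1.** *For every integer $J\ge0$, the class $\mathcal M$ has an $L^2$ cover of radius $C2^{-J}$ whose size has logarithm at most $C2^{sJ}$.*

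*Proof.* For each $\mathbf j$ put
$$\rho=|\mathbf j|-\max_ij_i,\qquad\lambda=J+\rho/8-|\mathbf j|,\qquad a_{\mathbf j}=A^k2^{-|\mathbf j|},\qquad e_{\mathbf j}=A^k2^{-J-(\rho+|\lambda|)/8}.$$
At most $k(\rho+1)^k$ indices share a pair $(\rho,\lambda)$. For fixed $\rho$, the values of $\lambda$ lie in a translate of $\mathbb Z$. Hence $\sum_{\mathbf j}e_{\mathbf j}\le C2^{-J}$, and it suffices to cover each term $g_{\mathbf j}$ of (2) to radius $e_{\mathbf j}$. Let $H_{\mathbf j}$ be the logarithm of the corresponding covering number.

If $\lambda\le0$, then $a_{\mathbf j}\le e_{\mathbf j}$ and $H_{\mathbf j}=0$. This accounts for all but finitely many indices. If $\lambda>0$, then $a_{\mathbf j}/e_{\mathbf j}=2^{9\lambda/8}$, and we bound $H_{\mathbf j}$ in two ways.

First, a volume argument in $U_{\mathbf j}$ gives
$$H_{\mathbf j}\le C(1+\lambda)2^{s|\mathbf j|}.$$

Second, a histogram bounded by one is a convex combination of histograms with values $\pm1$. So $g_{\mathbf j}/a_{\mathbf j}$ lies in the convex hull of the products of $k$ such histograms, and the number of these products has logarithm at most $k2^{s(|\mathbf j|-\rho)}$. Averaging $T$ independent draws from the convex combination gives mean squared $L^2$ error at most $1/T$. Taking $T=\lceil2^{9\lambda/4}\rceil$ yields
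$$H_{\mathbf j}\le C2^{9\lambda/4}2^{s(|\mathbf j|-\rho)}.$$

The geometric mean of the two bounds, with weights $3/4$ and $1/4$, gives
$$H_{\mathbf j}\le C(1+\lambda)\,2^{sJ}\,2^{-s\rho/8}\,2^{-(s-9/16)\lambda}.$$
These bounds sum to at most $C2^{sJ}$. ∎

*Proof of Theorem 4.4.* Given the hidden variables, the density on $W$ is proportional to a product of $k\le2^\Delta d$ factors, one for each clique meeting $W$. Each factor involves at most $s$ observed variables. The normalizing constant lies in $[e^{-Lk},e^{Lk}]$, and we spread it equally among the factors. So all crops and their mixtures lie in $\mathcal M$, with $A=2(1+L)e^{2L}$.

For part 1, apply Lemma C.1 and double the radius to get a cover by densities of the class. Since $\|\cdot\|_1\le\|\cdot\|_2$, (F1) gives the upper bound. The lower bound is Lemma E.1 below with $\ell=1$.

For part 2, minimize over $U^J$. Each $U_{\mathbf j}$ is a tensor product of univariate dyadic histogram spaces, so $U^J$ has an orthonormal basis of tensor Haar functions. The minimizer is the empirical expansion in this basis. Lemma A.1 with $\theta=1/J$ and $J\ge2$ gives
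$$\mathbb E\|\hat p-p\|_2^2\le\operatorname{dist}_{L^2}(p,U^J)^2+\frac{\|p\|_\infty\dim U^J}{n}\le CJ^{2k}\left(2^{-2J}+\frac{2^{sJ}}n\right).$$
Choose $2^J\asymp n^{1/(2+s)}$. ∎

## D Circuit Proofs

A *$k$-circuit* acts on a finite line of cells, each storing $k$ bits. It consists of one or more layers. Each layer partitions the line into *locations*, which are single cells or pairs of adjacent cells. Each location has a *gate*, which overwrites one bit of the location by a Boolean function of two bits of the location. A single cell with the identity gate is *idle*.

A *run with fault set $F$* consists of an initial configuration and a configuration after each layer, such that every location outside $F$ obeys its gate. Nothing is assumed about locations in $F$. A random fault set is *$\eta$-sparse* if $\Pr(E\subseteq F)\le\eta^{|E|}$ for every set $E$ of locations. Distances between words are Hamming distances, counted in symbols.

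**Lemma D.1.** *There is an absolute integer $R$ with the following property. Let $Q\ge2$ and $Q+12\le2^k$, and let $\Gamma'$ be a $Qk$-circuit. One can replace each cell of $\Gamma'$ by a block of $Q+R$ cells, and each location by a gadget of at most $(Qk)^R$ locations, to obtain a $k$-circuit $\Gamma$ with an idle last layer. Every run of $\Gamma$ induces a run of $\Gamma'$ such that:*

1. *The faults of $\Gamma'$ are the locations whose gadgets contain at least two faults.*
2. *If the first gadget on a block has no fault, the initial content of the corresponding cell of $\Gamma'$ is the concatenation of the initial contents of the block's first $Q$ cells. The same holds for the last gadget and the final contents.*

*Proof.* **Registers.** Regard the cells of one block, or of two adjacent blocks, as named registers. To apply a gate to any two registers, bring them together by adjacent swaps, apply the gate, and undo the swaps. A swap takes $3k$ XOR gates, and all other cells are idle meanwhile. A single fault then has the effect of changing at most two registers at one moment between instructions.

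Each block has $Q+12$ code registers, 13 buffers and a constant number of scratch registers. We use a systematic Reed–Solomon code over $\mathbb F_{2^k}$ of length $Q+12$ and distance 13, with the message in the first $Q$ places. Let $\operatorname{Dec}(y)$ be the codeword within distance 6 of $y$ if there is one. Otherwise, let it be the codeword with the same first $Q$ symbols as $y$.

One symbol $\operatorname{Dec}(y)_j$ can be computed in $(Qk)^{O(1)}$ instructions that write only to a constant number of scratch registers. Start with the default value. Then, for each set of six positions, test whether $y$ agrees with a codeword outside that set, and if so adopt that codeword's $j$-th symbol. The test consists of six fixed linear equations, and the symbol is a fixed linear function of $y$. Both are accumulated by XORs, and the choice is made by masking.

An *assignment* initializes the scratch registers, computes a value in them, and copies it to a code register or buffer. A single fault spoils at most three non-scratch registers: the two it changes, and the destination of the assignment in progress. Every other assignment acts correctly on the current contents.

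**The gadget.** It has three stages.

- *Stage 0, in the first layer only.* Set the 12 check symbols of each block by encoding its first $Q$ symbols.
- *Stage 1.* Perform four consecutive sweeps on each block. A sweep makes the assignments $y_j\leftarrow\operatorname{Dec}(y)_j$ for $j=1,\dots,Q+12$ in turn.
- *Stage 2.* The gate of $\Gamma'$ affects one message symbol, and hence 13 fixed positions of one codeword. The new symbol at such a position $j$ is $\operatorname{Dec}(y)_j$ plus either zero or a fixed constant, as determined by three decoded bits. Assign the 13 new symbols to the buffers, and then copy them into place.

Pad all gadgets to a common length, using at least one idle layer. The size bounds hold if $R$ is large enough.

**Gadgets with at most one fault.** Call such a gadget *sound*.

An undisturbed sweep from any starting word ends within distance 6 of a codeword. Indeed, once the word is that close to a codeword it stays so. If that never happens before the end, the sweep simply re-encodes the message. A second undisturbed sweep then ends exactly at a codeword.

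In a sound gadget, either the first two or the last two sweeps of a block are undisturbed. So the block equals a codeword $c$ at some time. It stays within distance 3 of $c$ for the rest of Stage 1, because the fault adds at most three errors and correct assignments add none. Call the message of $c$ the *input* of the block, and define the *outputs* by applying the gate to the inputs. We have two properties.

(a) Outside the first layer, a block that enters within distance 3 of a codeword $c_0$ has $c=c_0$. This is because it stays within distance 6 of $c_0$ throughout Stage 1.

(b) Each block leaves within distance 3 of the encoding of its output, and equals that encoding if there is no fault. If the fault precedes Stage 2, the buffers are correct and only the old errors can remain. Otherwise Stage 2 starts from exact codewords, and the fault cannot change their decodings while the buffers are being filled. Each of the at most three spoiled registers then causes at most one wrong symbol.

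**The induced run.** At each time, give a cell of $\Gamma'$ the input of the next gadget if that gadget is sound, and the output of the previous gadget if that one is sound. If neither applies, give it the value zero. When both apply, they agree by (a) and (b). This proves statement 1. Statement 2 follows from Stage 0 and from (b). ∎

**Proposition D.2.** *There are absolute constants $k_0\ge20$, $\eta>0$ and $C$ such that the following holds, with $\Sigma=\{0,1\}^{k_0}$. For every $\ell\ge1$, one can mark $\ell$ of the first $3\ell$ cells of the line so that every map $T:\Sigma^\ell\to\Sigma^\ell$ has a $k_0$-circuit with these properties.*

1. *It has at most $e^{C\ell}$ locations and an idle last layer.*
2. *In any random run with an $\eta$-sparse fault set, let $X$ and $Y$ be the initial and final contents of the marked cells. With probability at least $0.95$, there is a word $X'$ within distance $\ell/20$ of $X$ such that $T(X')$ is within distance $\ell/20$ of $Y$.*

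*Proof.* Put $Q_j=2^{j+1}R$, $k_{j+1}=Q_jk_j$ and $M_j=k_{j+1}^R$. Choose $k_0\ge20$ with $Q_0+12\le2^{k_0}$. Then $Q_j+12\le2^{k_j}$ for all $j$. Since $\log M_j=O((j+1)^2)$, the product $B=\prod_{j\ge0}M_j^{2^{-j}}$ is finite.

Let $\eta_0=\eta=10^{-4}/B$ and $\eta_{j+1}=(M_j\eta_j)^2$. By induction,
$$M_j\eta_j=\Big(\eta\prod_{i\le j}M_i^{2^{-i}}\Big)^{2^j}\le10^{-4\cdot2^j}.$$

Let $J=\lceil\log_2\ell\rceil+C'$, with $C'$ a large constant. Let $\Gamma_J$ be a one-cell $k_J$-circuit that applies $T$ to its first $\ell k_0$ bits by table lookup. This needs $2\ell k_0+1\le k_J$ bits and $e^{O(\ell)}$ gates. Apply Lemma D.1 repeatedly to obtain $\Gamma_{J-1},\dots,\Gamma_0$. The circuit $\Gamma_0$ has at most $e^{O(\ell)}\prod_{j<J}M_j=e^{O(\ell)}$ locations.

Mark the cells of $\Gamma_0$ that correspond to the first $\ell$ symbols of $\Sigma$ in the top cell. Counting from zero, the symbol with mixed-radix index $a=\sum_ja_j\prod_{i<j}Q_i$ sits at position
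$$\sum_ja_j\prod_{i<j}(Q_i+R)\le a\prod_{i\ge0}(1+2^{-i-1})\le3a.$$

Gadgets are disjoint. So a union bound over a pair of faults in each gadget shows inductively that the fault set of $\Gamma_j$ is $\eta_j$-sparse. For large $C'$, the circuit $\Gamma_J$ therefore has a fault with probability at most $0.01$.

Let $X'$ and $Y'$ be the first $\ell$ symbols of the top cell at the start and at the end. By Lemma D.1(2), each symbol of $X$ differs from that of $X'$ with probability at most $\sum_jM_j\eta_j\le2\cdot10^{-4}$. The same holds for $Y$ and $Y'$. By Markov's inequality, each of the two distances exceeds $\ell/20$ with probability at most $0.004$. Finally, $Y'=T(X')$ whenever $\Gamma_J$ has no fault. ∎

## E Lower Bounds for Cropped MRFs

### E.1 The Interior

**Lemma E.1.** *If $W$ contains $\ell\ge1$ disjoint cliques of size $s$, then $n^*(\varepsilon)\ge c\,\ell^{1+s/2}\varepsilon^{-(2+s)}$ for $\varepsilon\le\varepsilon_0$. The constants depend only on $s$ and $L$, and the bound holds even when $\Lambda=W$.*

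*Proof.* Divide $[0,1]^s$ into $q^s$ equal cubes, and let $a=\min\{1/2,L/(4\pi s)\}$. For a sign vector $\omega\in\{\pm1\}^{\ell q^s}$, define on cube $z$
$$\xi_i(x)=\frac aq\,\omega_{i,z}\prod_{j=1}^s\sin(2\pi qx_j).$$
Let $p_\omega=\prod_{i=1}^\ell(1+\xi_i)$, with $\xi_i$ evaluated on the $i$-th clique. This is an $L$-field. Under the uniform measure, the $\xi_i$ are independent and symmetric, with variance $v=a^22^{-s}q^{-2}$ and fourth moment $v_4\le2^sv^2$. In particular, $\int p_\omega\log p_\omega\le\ell v$.

By the Varshamov–Gilbert bound, there are at least $e^{\ell q^s/8}$ sign vectors that pairwise differ in at least a quarter of their entries. Let $f=p_\omega-p_{\omega'}$ for two of them. The AM–GM inequality gives $\int p_\omega p_{\omega'}\le(1+v/2)^\ell$, so
$$\|f\|_2^2\ge2(1+v)^\ell-2(1+v/2)^\ell\ge\ell v.$$
If $\ell v\le1$, then
$$\|p_\omega-1\|_4^4=(1+6v+v_4)^\ell-4(1+3v)^\ell+6(1+v)^\ell-3\le C(\ell v)^2,$$
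because the constant terms and the terms linear in $v$ cancel. Hölder's inequality now gives $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge c_1\sqrt{\ell v}$.

Take the largest $q$ with $c_1\sqrt{\ell v}\ge3\varepsilon$. For small $\varepsilon_0$, we have $q\ge c\sqrt\ell/\varepsilon$ and $\ell v\le C\varepsilon^2\le1$. Apply (F2). ∎

### E.2 The Border

Fix $\Sigma$ and $\eta$ as in Proposition D.2, and from now on write $q=|\Sigma|\ge2^{20}$. We first encode pairs of symbols in a continuous variable. The normalization must be exact, since an error would accumulate over exponentially many sites.

**Lemma E.2.** *There are strictly positive Lipschitz functions $u_\alpha,v_\beta$ on $[0,1]$, and nonnegative Lipschitz functions $\theta_{\alpha\beta}$ summing to one, such that for all $\alpha,\beta\in\Sigma$,*
$$\int u_\alpha v_\beta=1,\qquad\int u_\alpha v_\beta\,\theta_{\alpha\beta}\ge1-\eta/3.$$

*Proof.* Divide $[0,1]$ into $q^2$ equal intervals, with indicators $\theta^0_{\alpha\beta}$. Choose $\gamma\in(0,1)$ with $(1-\gamma)^2>1-\eta/3$, and put
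$$u^0_\alpha=\gamma+(1-\gamma)q\sum_\beta\theta^0_{\alpha\beta},\qquad v^0_\beta=\gamma+(1-\gamma)q\sum_\alpha\theta^0_{\alpha\beta}.$$
These step functions satisfy the equality, and they satisfy the inequality strictly. Mollify all of them on the circle.

The $u^0_\alpha$ are linearly independent, so the Gram matrix of their mollifications has a bounded inverse as the bandwidth tends to zero. We can therefore restore the equalities by adding to each $v_\beta$ a linear combination of the $u_\alpha$ whose coefficients tend to zero. For a small enough bandwidth, positivity and the inequality persist. ∎

**Lemma E.3.** *There is an absolute constant $L_0$ with the following property. Let $D\ge2$ and $3\ell\le m^{D-1}$. For every $T:\Sigma^\ell\to\Sigma^\ell$, there is a nearest-neighbor $L_0$-field, on a set within distance $e^{O(\ell)}$ of $W=[m]^D$, that is coupled to a pair $(X,Y)$ satisfying the conclusion of Proposition D.2(2). Here $X$ is uniform, and $Y$ is generated from the crop by a Markov kernel that does not depend on $T$.*

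*Proof.* Take the circuit for $T$, with $\tau$ layers. Let $\pi$ be a self-avoiding nearest-neighbor path in $\mathbb Z^{D-1}$ that snakes through all of $[m]^{D-1}$ and then continues straight outward. Represent cell $i$ in layer $j$ by the site $(\pi(i),j-\tau+1)$. The marked cells of the last layer then lie in a face of $W$. All unused sites are independent and uniform.

In a two-cell location, call the cell holding the overwritten bit the *target*, and the other cell the *source*. Run a wire upward from every site of the circuit, and a wire sideways from every source to its target. Wires carry labels in $\Sigma$. We generate the sites and labels layer by layer, with sources before targets.

- A site receives a label $\alpha$ from below. In the first layer, these labels are independent and uniform. A target also receives a label $\beta$ from its source, and every other site has $\beta=0$.
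- The site draws its value $x$ from the density $u_\alpha v_\beta$.
- For each outgoing wire, it independently draws a *reading* $(\alpha',\beta')$ with probabilities $\theta_{\alpha'\beta'}(x)$. A source sends $\alpha'$. Any other site sends the new content of its cell, computed by the gate from the reading.

The vertical labels form a run of the circuit. Declare a location faulty if one of its at most three readings differs from the labels received by that site. Given all earlier locations, this has probability at most $\eta$. So the fault set is $\eta$-sparse and Proposition D.2 applies. Since the last layer is idle, $Y$ is obtained by reading the marked sites of $W$.

It remains to identify the joint density of the site values. Each label appears in at most two factors, one for each end of its wire. So the sum over the labels factorizes. A wire from a site with value $y$ to a site with value $x$ contributes
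$$\sum_{\alpha',\beta'}\theta_{\alpha'\beta'}(y)\,w_{\chi(\alpha',\beta')}(x),$$
where $w$ is $u$ or $v$, and $\chi:\Sigma^2\to\Sigma$ is the rule of the wire. Wires leaving the last layer contribute one. The remaining factors are the single-site functions $v_0$ and $q^{-1}\sum_\alpha u_\alpha$.

All these factors come from a fixed finite list of strictly positive Lipschitz functions. Each edge carries at most one of them and each site at most two. The density is therefore an $L_0$-field for an absolute constant $L_0$. ∎

**Proposition E.4.** *Let $G=G_{D,t}$ with $D\ge2$, let $W=[m]^D$, and let $L\ge L_0$. If $\ell$ is a positive multiple of 4 with $3\ell\le m^{D-1}$, then $n^*(1/2)\ge2^\ell/(3\kappa d)$. This holds even for scenes within distance $e^{O(\ell)}$ of $W$.*

*Proof.* A ball of radius $\delta\ell$ among words of length at most $\ell$ has at most $2^\ell q^{\delta\ell}\le q^{(\delta+1/20)\ell}$ elements. A greedy choice therefore gives a code in $\Sigma^\ell$ with at least $q^{17\ell/20}$ words, at pairwise distance more than $\ell/10$.

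Identify $\Sigma^{\ell/4}$ with a finite field $\mathbb F$, and fix an injection $\iota$ from $\mathbb F^2$ into this code. For each polynomial $P$ over $\mathbb F$ of degree less than $2^\ell$, put
$$T_P(x)=\iota(z,P(z)),$$
where $z$ is the first quarter of $x$. Let $p_P$ be the crop given by Lemma E.3. Let $E_P$ be the event that $Y$ is within distance $\ell/20$ of the image of $T_P$. Under $p_P$, this event has probability at least $0.95$.

Now sample from $p_{P'}$ with $P'\ne P$. Suppose that $E_P$ and the event of Proposition D.2(2) both occur. The distance of the code forces $T_{P'}(X')$ to lie in the image of $T_P$. So the first quarter of $X'$ is one of the fewer than $2^\ell$ roots of $P-P'$. The first quarter of $X$ is uniform, and it is within distance $\ell/20$ of a root with probability at most
$$2^\ell q^{\ell/10}q^{-\ell/4}\le q^{-\ell/10}<0.05.$$
Hence $E_P$ has probability at most $0.1$ under $p_{P'}$.

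The same kernel produces $Y$ in both cases, so $\|p_P-p_{P'}\|_1\ge1.7$. There are $|\mathbb F|^{2^\ell}$ polynomials, and $\int p_P\log p_P\le\kappa d$. Apply (F2). ∎

*Proof of Theorem 4.1.* The upper bound is Theorem 4.2 with $b\le2Dtm^{D-1}$.

A largest clique fits in a translate of $[t+1]^D$, so $W$ contains at least $d/(2t+2)^D$ disjoint copies of it. Lemma E.1 gives $n^*(\varepsilon)\ge cd^{1+r/2}\varepsilon^{-(2+r)}$. In particular, $n^*(\varepsilon)\ge cd$.

If $m^{D-1}<12$, this bound absorbs the exponential term. Otherwise, apply Proposition E.4 with $\ell=4\lfloor m^{D-1}/12\rfloor$. Multiplying its bound by $n^*(\varepsilon)\ge cd$ gives $n^*(\varepsilon)^2\ge c2^\ell$, which is the second term. ∎

*Proof of Corollary 4.3.* For the lower bound, repeat the last step with $\ell=4\lfloor c\mu\rfloor$, where $c$ is small enough that $3\ell\le m^{D-1}$ and the scene fits within distance $N$ of $W$. The case $\ell=0$ is trivial.

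Theorem 4.2 gives the upper bound $Ce^{Cm^{D-1}}$. For the bound $N^{O(1)}$, we may take $\Lambda$ to be the whole box. Replace each potential by a histogram whose mesh and value spacing are small multiples of $\varepsilon/|\Lambda|$, and normalize. This gives an $L^1$ cover of the $L$-fields of radius $\varepsilon/6$, whose size has logarithm $N^{O(1)}$. The marginals of its elements cover the crops, and (F1) applies. ∎
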